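# Energy mean-payoff games with a long finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an energy mean-payoff game, two players move a token on a finite graph whose edges carry two integer weights, an energy and a payoff. The protagonist must keep his energy nonnegative and wants a large average payoff. We ask what he can guarantee when the average is taken over the first $k$ steps, for a horizon $k$ known in advance. For every initial credit with which the energy objective can be won, we prove that these values converge as $k$ grows, and that the limit is a computable algebraic number. The limit can exceed the best threshold of the infinite game. In one-player games with a large enough credit, it is rational and computable in polynomial time. In two-player games every real algebraic number occurs, although there is no chance and no simultaneous move. A game with eight vertices yields the golden ratio.

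## 1 Introduction

Games on weighted graphs model a controller that must perform well against any environment. A *mean-payoff* objective measures its long-run reward per step [12], and an *energy* objective requires that it never exhausts a resource [5]. A basic justification of the mean payoff is that it describes long finite executions: the optimal total reward over $k$ steps is $k$ times the mean-payoff value, up to a constant [20].

Bruyère, Hautem, Randour and Raskin [8] introduced *energy mean-payoff games*, in which the protagonist $\mathcal P_1$ must meet both objectives against the antagonist $\mathcal P_2$. They characterized the winning one-player games by their cycles, showed that $\mathcal P_2$ needs no memory, and deduced membership in co-NP. Their results imply that the best mean-payoff threshold is rational.

We ask what happens in these games over long finite executions. A known deadline changes the problem, because $\mathcal P_1$ can store energy in proportion to the horizon and spend it later. The players then compete over the ratio between stored energy and remaining time. It is not clear that the optimal averages converge, nor what their limit could be. To our knowledge, this question has not been considered.

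**Main contributions.** We prove that the optimal $k$-step averages converge whenever the initial credit suffices for the energy objective, and that the possible limits are *exactly the real algebraic numbers* (Theorem 11). The limit can be computed, although we give no complexity bound in the two-player case. With one player and a large enough credit, it is determined by at most two simple cycles and is computable in polynomial time (Theorem 7).

For two players, we first let the credit grow linearly with the horizon, and characterize the limit by local geometric conditions (Proposition 13). These conditions force it to be a piecewise affine function of the ratio between credit and horizon (Proposition 17). The results of [8] then let us return to a constant credit (Proposition 20). Finally, we build games whose limit functions solve polynomial equations (Proposition 22).

**Related work.** The closest work is [8]. Like its counterparts for Markov decision processes (see [11]), it concerns the infinite horizon. Differences between notions of long-run value on infinite state spaces are classical, and Example 5 adapts an example of Lehrer and Sorin [16]. Finite-horizon values converge in finite stochastic games [4], but may diverge when there are infinitely many states [19].

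Asadi and Chatterjee [1] realize every real algebraic number as the value of an absorbing game, a model with simultaneous moves and randomization. In the deterministic turn-based models nearest to ours, the corresponding quantities are rational. This holds for the breakpoints of value functions in one-clock priced timed games [14], and for the slopes in the belt theorem for one-counter nets [15].

We borrow several techniques. Section 4.1 uses the methods of viscosity solutions: relaxed limits [2, 3], doubling of variables [10], and one-sided boundary conditions [18]. There a mean-payoff game plays the role of the cell problem in homogenization [13]. Its weights are a linear combination of the two dimensions, as in the hyperplane separation technique [9]. Section 4.4 uses a projective form of Segner's graphical evaluation of polynomials [17]. We prove what we need from these methods.

**Structure of the paper.** Section 2 defines the values and gives two examples. Section 3 treats one player, and Section 4 treats two.

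## 2 Preliminaries

**Game structures.** A game structure $G=(V,V_1,V_2,E,w)$ is a finite directed graph without dead ends, with a partition $V=V_1\uplus V_2$ and weights $w=(w_1,w_2):E\to\mathbb Z^2$. We call $w_1$ the energy and $w_2$ the payoff. We write $n=|V|$, and $W\geq1$ is an integer bounding the absolute values of the weights. In a *player-1 game structure*, $V_2=\emptyset$. A *subgame* is a nonempty set $S\subseteq V$ in which every vertex has a successor.

Weights extend additively to paths, and $|\pi|$ is the number of edges of a path $\pi$. The *cycle decomposition* of a path removes each simple cycle as soon as it closes, and leaves a simple path. Each removed cycle is reachable from those removed before it.

**Strategies.** A play is an infinite path. A strategy of $\mathcal P_i$ chooses a successor for each finite path ending in $V_i$. It is *memoryless* if the choice depends only on the last vertex. For a memoryless strategy $\tau$, the graph $G(\tau)$ is obtained by deleting the edges that $\tau$ declines. A strategy wins an objective from $v$ if all plays from $v$ consistent with it belong to the objective.

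**Objectives.** For a credit $c\in\mathbb N$, the objective $\mathsf{Energy}(c)$ consists of the plays whose prefixes $\pi$ all satisfy $c+w_1(\pi)\ge0$. The objective $\mathsf{MP}(\ge r)$ consists of the plays along whose prefixes $\liminf w_2(\pi)/|\pi|\ge r$. We use two known results.

**Theorem 1** ([12, 20]). *In a finite game with one real weight per edge, every vertex has a mean-payoff value, and each player has a memoryless strategy that is optimal from all vertices. The optimal total weight over $k$ steps is $k$ times the value, plus $O(1)$.*

**Theorem 2** ([8, Theorem 7 and Proposition 18]). *Let $r\in\mathbb Q$. Player $\mathcal P_1$ wins $\mathsf{Energy}(c)\cap\mathsf{MP}(\ge r)$ from $v$ for some $c$ if and only if the following holds for every memoryless strategy $\tau$ of $\mathcal P_2$. Some strongly connected component of $G(\tau)$ reachable from $v$ contains a nonempty multiset of simple cycles whose total energy is nonnegative and whose total payoff is at least $r$ times its total length.*

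The next lemma combines two standard arguments. The second is the self-covering tree of [7].

**Lemma 3.** *Suppose that $\mathcal P_1$ wins $\mathsf{Energy}(c)\cap\mathsf{MP}(\ge r)$ from $v$ for some $c$. For every $\varepsilon>0$, there are a constant $K$ and a strategy winning $\mathsf{Energy}(nW)$ from $v$ such that all paths $\pi$ from $v$ consistent with it satisfy*
$$w_2(\pi)\ge(r-\varepsilon)|\pi|-K.$$
*Here $W$ only needs to bound $|w_1|$.*

*Proof.* Let $c(v')$ be the least credit that wins the combined objective from $v'$. A winning strategy visits $v'$ only with energy at least $c(v')$. Suppose that $c(v)>nW$. As $c(\cdot)$ takes at most $n$ values, there is an integer $g\in[1,c(v)]$ such that none of them lies in $[g-W,g-1]$.

With credit $c(v)-1$, follow a strategy that wins with credit $c(v)$. While the visited vertices have $c(\cdot)\ge g$, the energy is at least $g-1\geq0$. At the first other vertex $v'$, it is at least $g-1-W\ge c(v')$, and we switch to a strategy winning from there. This contradicts minimality, so credit $nW$ suffices.

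Fix a winning strategy for this credit. In a consistent play, choose a vertex visited infinitely often and a visit to it with minimal energy. Every sufficiently late visit closes a cycle $C$ with $w_1(C)\ge0$ and $w_2(C)\ge(r-\varepsilon)|C|$. Cut each consistent play at its first prefix that ends with such a cycle. By König's lemma, the resulting tree is finite. The new strategy follows this tree and, at a leaf, erases the final cycle from its memory. Erased cycles contribute nonnegatively to both required inequalities. ∎

**Finite-horizon values.** Let $m(v)$ be the least credit with which $\mathcal P_1$ wins the energy objective from $v$. Vertices with $m(v)=\infty$ are never visited by a winning strategy, and we delete them. Lemma 3 with $r=-W$ gives $m(v)\le nW$.

A *configuration* $(v,e)$ consists of a vertex and an energy level. It is *safe* if $e\ge m(v)$. An edge $(v,v')$ moves it to $(v',e+w_1(v,v'))$. From a safe configuration, all moves lead to safe configurations if $v\in V_2$, and at least one does if $v\in V_1$.

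For safe $(v,e)$, let $F_k(v,e)$ be the largest payoff over the first $k$ steps that $\mathcal P_1$ can guarantee with a strategy winning $\mathsf{Energy}(e)$. Then $F_0=0$ and
$$F_{k+1}(v,e)=\operatorname*{opt}_{v'}\big[w_2(v,v')+F_k(v',e+w_1(v,v'))\big].\tag{1}$$
Here opt ranges over the safe moves, and means max on $V_1$ and min on $V_2$. Directly from the definition,
$$|F_k(v,e)|\le kW,\qquad |F_{k+1}(v,e)-F_k(v,e)|\le W.\tag{2}$$
Moreover, $F_k(v,e)$ is nondecreasing in $e$ and constant for $e\ge(k+n)W$. We study the *limit value*
$$\nu(v,c)=\lim_{k\to\infty}F_k(v,c)/k .$$

**Remark 4.** Rational weights give nothing new. Multiplying all weights and credits by a common denominator $M$ multiplies the values by $M$. Now replace each edge by a path of $M$ edges, the first carrying its weight and the others $(0,0)$. This divides limit values by $M$, and so gives an integer game with the original limit values.

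**Introductory examples.**

**Example 5.** Take three vertices $v_0,v_1,v_2$ of $\mathcal P_1$, with self-loops of weights $(1,0)$, $(-1,2)$ and $(0,0)$ respectively, and edges $v_0\to v_1\to v_2$ of weight $(0,0)$. Every play satisfying the energy objective has mean payoff $0$. With horizon $k$, however, $\mathcal P_1$ can spend half of the time in $v_0$ and half in $v_1$, and earn $k-O(1)$. Since $w_1+w_2\le1$ on every edge, $\nu(v_0,c)=1$ for all $c$.

**Example 6.** In the following game, all edges other than self-loops have weight $(0,1)$.

| Vertex | Owner | Self-loop | Other successors |
|---|---|---|---|
| $\mathsf a$ | $\mathcal P_1$ | $(1,0)$ | $\mathsf b$ |
| $\mathsf b$ | $\mathcal P_2$ | none | $\mathsf g,\mathsf c$ |
| $\mathsf c$ | $\mathcal P_1$ | $(-1,3)$ | $\mathsf d$ |
| $\mathsf d$ | $\mathcal P_2$ | none | $\mathsf s_2,\mathsf h$ |
| $\mathsf g$ | $\mathcal P_1$ | $(-1,4)$ | $\mathsf s_1$ |
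| $\mathsf h$ | $\mathcal P_1$ | $(-1,4)$ | $\mathsf a$ |
| $\mathsf s_1$ | $\mathcal P_1$ | $(0,1)$ | none |
| $\mathsf s_2$ | $\mathcal P_1$ | $(0,2)$ | none |

Player $\mathcal P_1$ charges in $\mathsf a$, spends part of the energy in $\mathsf c$ and the rest in $\mathsf h$, and starts again. The two opportunities of $\mathcal P_2$ to end this process determine the best length of each phase. The best threshold of the infinite game from $\mathsf a$ is $1$. We prove in Example 25 that $\nu(\mathsf a,nW)=(1+\sqrt5)/2$.

## 3 One-player setting

When $\mathcal P_1$ plays alone, one phase of charging followed by one phase of spending is enough.

**Theorem 7.** *Let $v_0$ be a vertex of a player-1 game structure, and let $c\ge nW$. The limit value $\nu(v_0,c)$ exists, is rational, and is computable in polynomial time.*

**Definition 8.** Consider the simple cycles reachable from $v_0$. A *plan* is one of the following:

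- a cycle $C$ with $w_1(C)\ge0$;
- the multiset of $|w_1(C')|$ copies of $C$ and $w_1(C)$ copies of $C'$, where $w_1(C)>0>w_1(C')$ and $C'$ is reachable from $C$.

The *rate* of a plan is its total payoff divided by its total length. Let $\mu$ be the largest rate.

A plan exists because $m(v_0)$ is finite. In contrast with the pairs of cycles in [8, Proposition 12], no path back from $C'$ to $C$ is required.

### 3.1 Characterization by plans

**Proposition 9.** *For each fixed $c\ge nW$, we have $F_k(v_0,c)=k\mu+O(1)$.*

**Lemma 10.** *Let $C_1,\dots,C_l$ be simple cycles reachable from $v_0$, each reachable from the previous one. Let $t_1,\dots,t_l\ge0$ be reals such that all partial sums of $\sum_i t_iw_1(C_i)$ are nonnegative. Then $\sum_i t_i(w_2(C_i)-\mu|C_i|)\le0$.*

*Proof.* Take the first term with negative energy. Some earlier term has positive energy. Subtract the largest possible multiple of the plan formed by their two cycles. One coefficient vanishes, the partial sums stay nonnegative, and the sum to be bounded does not decrease. After finitely many repetitions only cycles of nonnegative energy remain, and each of them is a plan. ∎

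*Proof of Proposition 9.* Decompose a safe path of length $k$ into cycles. The partial sums of their energies are at least $-c-nW$. Discard the first $c+nW$ cycles of negative energy, or all of them if there are fewer. Lemma 10 applies to the others, which contain all but $O(1)$ edges. This gives the upper bound.

For the lower bound, take a plan of rate $\mu$. Rotate $C$ so that all its prefixes have nonnegative energy, and reach its first vertex by a simple path. For a plan of the first kind, repeat $C$ forever. Otherwise, repeat $C$ exactly $j|w_1(C')|+3nW$ times, reach $C'$ by a simple path, and repeat $C'$ exactly $jw_1(C)$ times. The energy stays nonnegative and ends above $nW$, so the path can be continued safely. The largest $j$ for which its length is at most $k$ gives payoff $k\mu-O(1)$. ∎

### 3.2 Proof of Theorem 7

By Proposition 9, it remains to compute $\mu$. Take strongly connected components $D,D'$, possibly equal, with $D$ reachable from $v_0$ and $D'$ reachable from $D$. Consider nonnegative circulations $f$ on $D$ and $f'$ on $D'$ whose edge values together sum to $1$. Maximize $w_2(f)+w_2(f')$ subject to
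$$w_1(f)\ge0,\qquad w_1(f)+w_1(f')\ge0.$$

Every plan gives a feasible point of one of these linear programs, with its rate as value. Conversely, decompose feasible $f$ and $f'$ into simple cycles. List those of $f$ before those of $f'$, and in each group put the cycles of nonnegative energy first. Lemma 10 bounds the value by $\mu$. So $\mu$ is the largest optimum of at most $n^2$ linear programs of polynomial size. ∎

## 4 Two-player setting

This section proves our main result. A *piecewise affine* function always has finitely many pieces. Computing an algebraic number means producing an integer polynomial and a rational interval that isolates it as a root.

**Theorem 11.** *The following hold for two-player game structures with integer weights.*

1. *For every safe configuration $(v,c)$, the limit value $\nu(v,c)$ exists, is algebraic, and can be computed from $G$, $v$ and $c$. It is independent of $c$ for $c\ge nW$.*
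2. *For every real $x>0$, the limit $\varphi_v(x)=\lim_k F_k(v,\lfloor xk\rfloor)/k$ exists. The function $\varphi_v$ is continuous and piecewise affine, with computable algebraic breakpoints and coefficients. It tends to $\nu(v,nW)$ as $x\to0$.*
3. *Every real algebraic number equals $\nu(v,nW)$ for some game structure and vertex $v$.*

### 4.1 Characterization for credits proportional to the horizon

We work in a plane whose abscissa is the energy per remaining step and whose ordinate is the payoff per step. A *line* is an affine function $\ell(x)=px+q$, identified with its graph. The *point* of a cycle $C$ is
$$\big(-w_1(C)/|C|,\ w_2(C)/|C|\big),$$
and $\Pi$ is the finite set of points of simple cycles. To $\ell$ we associate the edge weight
$$w_\ell=w_2+pw_1-q.$$
Thus $w_\ell(C)/|C|$ is the signed height of the point of $C$ above $\ell$.

A line $\ell$ *touches* a function $\psi$ *from above at $x$* if $\ell(x)=\psi(x)$ and $\psi(y)\le\ell(y)+o(|y-x|)$ as $y\to x$ in $[0,\infty)$. Touching from below is symmetric.

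A *$\mathcal P_i$-region* is a nonempty set $D\subseteq V$, together with a choice $\tau$ of one successor in $D$ for each vertex of $D\cap V_i$. Its *cycles* are the simple cycles in $D$ consistent with $\tau$. Its *exits* are the successors outside $D$ of vertices of $D\setminus V_i$.

**Definition 12.** A *profile* is a family $f=(f_v)_{v\in V}$ of continuous nondecreasing functions $[0,\infty)\to\mathbb R$ that are constant on $[W,\infty)$. Below, opt ranges over all successors of $v$.

- A profile is a *subsolution* if $f_v\le\operatorname{opt}_{v'}f_{v'}$ for all $v$, and the following holds for each $\mathcal P_2$-region $D$ and each $x\ge0$. If $\ell$ touches $\max_{v\in D}f_v$ from above at $x$, and $f_{v'}(x)<\ell(x)$ for all exits $v'$, then some cycle $C$ of the region has $w_\ell(C)\ge0$.
- A profile is a *supersolution* if $f_v\ge\operatorname{opt}_{v'}f_{v'}$ for all $v$, and the following holds for each $\mathcal P_1$-region $D$ and each $x>0$. If $\ell$ touches $\min_{v\in D}f_v$ from below at $x$, and $f_{v'}(x)>\ell(x)$ for all exits $v'$, then some cycle $C$ of the region has $w_\ell(C)\le0$.

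A *solution* is a profile with both properties.

The second condition is not imposed at $x=0$, where $\mathcal P_1$ may lack the energy to follow $\tau$.

**Proposition 13.** *There is exactly one solution $\varphi$, and it is locally Lipschitz on $(0,\infty)$. Along any sequence with $(v,e)$ safe, $k\to\infty$ and $e/k\to x$, we have $\limsup F_k(v,e)/k\le\varphi_v(x)$. If $x>0$, then $F_k(v,e)/k\to\varphi_v(x)$.*

The proof takes three lemmas.

**Lemma 14.** *Let $f$ be a subsolution, $S$ a subgame, and $\ell$ a line touching every $f_v$, $v\in S$, from above at $x$. Suppose that $f_{v'}(x)<\ell(x)$ for each successor $v'\notin S$ of a vertex of $S\cap V_1$. Then all values of the mean-payoff game $(S,w_\ell)$ are nonnegative.*

*Symmetrically, all values are nonpositive if $f$ is a supersolution, $x>0$, the line touches from below, and $f_{v'}(x)>\ell(x)$ for each successor $v'\notin S$ of a vertex of $S\cap V_2$.*

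*Proof.* Suppose that the set $D$ of vertices of negative value is nonempty. With an optimal memoryless strategy of $\mathcal P_2$, it forms a $\mathcal P_2$-region. All its cycles have negative weight, and all its exits lie outside $S$. This contradicts Definition 12. The second statement is proved in the same way. ∎

**Lemma 15.** *If $f$ is a subsolution and $g$ is a supersolution, then $f\le g$.*

*Proof.* Suppose not. By continuity, $f_v(x)>g_v(x+\delta)$ for some $v$, $x$ and $\delta>0$. Then
$$\Phi(v,x,x')=f_v(x)-g_v(x')-K(x'-x-\delta)^2$$
has a positive supremum over $V\times[0,\infty)^2$. Profiles are bounded, so we can fix $K$ so large that $\Phi>0$ implies $x<x'<x+2\delta$. Since profiles are constant beyond $W$, the supremum is attained.

Fix a maximizer $(v^*,x,x')$. Put $a=f_{v^*}(x)$ and $b=g_{v^*}(x')$, so that $a>b$, and let
$$S=\{v: f_v(x)=a\text{ and }g_v(x')=b\}.$$
By maximality, every $v$ with $f_v(x)\ge a$ and $g_v(x')\le b$ belongs to $S$.

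If $v\in S\cap V_1$, all successors $v'$ have $g_{v'}(x')\le b$, and one has $f_{v'}(x)\ge a$. So $v$ has a successor in $S$, and its successors outside $S$ have $f_{v'}(x)<a$. Likewise, each $v\in S\cap V_2$ has a successor in $S$, and its successors outside $S$ have $g_{v'}(x')>b$.

Put $p=-2K(x'-x-\delta)$. For $v\in S$ and $y\ge0$, maximality gives
$$f_v(y)\le a+p(y-x)+K(y-x)^2,\qquad g_v(y)\ge b+p(y-x')-K(y-x')^2 .$$
Since $f_v$ is nondecreasing, $p\ge0$. Apply Lemma 14 to the lines $\ell(y)=a+p(y-x)$ and $\ell'(y)=b+p(y-x')$. The values of $(S,w_\ell)$ are nonnegative, and those of $(S,w_{\ell'})$ are nonpositive. But $w_{\ell'}-w_\ell$ is the positive constant $a-b+p(x'-x)$, a contradiction. ∎

Let $\overline\varphi_v(x)$ and $\underline\varphi_v(x)$ be the largest and the smallest limit point of $F_k(v,e)/k$ over all sequences with $(v,e)$ safe, $k\to\infty$ and $e/k\to x$. We use this definition for $x\ge0$ in the first case and for $x>0$ in the second. Both functions are nondecreasing, and we set $\underline\varphi_v(0)=\lim_{x\downarrow0}\underline\varphi_v(x)$.

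**Lemma 16.** *The family $\overline\varphi$ is a subsolution, and $\underline\varphi$ is a supersolution. Both are locally Lipschitz on $(0,\infty)$.*

*Proof.* Let $x,x'>0$. If $e/k\to x$ and $k'=\lfloor kx/x'\rfloor$, then $e/k'\to x'$. By (2),
$$|F_k(v,e)/k-F_{k'}(v,e)/k'|\le2W|k-k'|/k.$$
Hence both functions vary by at most $2W|x-x'|/\min(x,x')$ between $x$ and $x'$. The function $\overline\varphi_v$ is nondecreasing and, by its definition, upper semicontinuous. So it is also continuous at $0$. Both functions are constant for $x>W$, and thus both families are profiles.

The inequalities involving opt follow from (1) when $x>0$, because all moves are then eventually safe. They extend to $x=0$ by continuity.

Now let $(D,\tau)$, $x$ and $\ell(y)=py+q$ be as in the subsolution condition, and put $\psi=\max_{v\in D}\overline\varphi_v$. Suppose that all cycles of the region have $w_\ell<0$. By cycle decomposition, there are $\eta>0$ and $K$ such that $w_\ell(\pi)\le K-\eta|\pi|$ for all paths $\pi$ in $D$ consistent with $\tau$.

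Choose $v\in D$ and a sequence with $e/k\to x$ and $F_k(v,e)/k\to\psi(x)=\ell(x)$. Fix a small $h>0$ and put $j=\lfloor hk\rfloor$. Let $\mathcal P_1$ choose optimal moves in (1) and let $\mathcal P_2$ follow $\tau$, for $j$ steps or until an exit is reached. If $\pi_i$ is the path of the first $i$ steps and ends in $(v_i,e_i)$, then
$$F_k(v,e)\le w_2(\pi_i)+F_{k-i}(v_i,e_i).\tag{3}$$
Uniformly in $i\le j$, we therefore have
$$\frac{F_{k-i}(v_i,e_i)}{k-i}\ge\ell(x)-O(h)-o(1),\qquad \frac{e_i}{k-i}=x+O(h)+o(1).$$
Every exit $v'$ has $\overline\varphi_{v'}(x)<\ell(x)$. So if $h$ is small enough and $k$ is large, no exit is reached. Consequently,
$$w_2(\pi_j)\le K-\eta j-p(e_j-e)+qj.$$

Pass to a subsequence on which $v_j$ is constant and $e_j/(k-j)$ tends to some $x_h=x+O(h)$. Dividing (3) by $k$ and taking limits gives
$$\ell(x)\le-\eta h-p\big((1-h)x_h-x\big)+qh+(1-h)\psi(x_h).$$
Since $\psi(x_h)\le px_h+q+o(h)$, the right-hand side is at most $\ell(x)-\eta h+o(h)$. This is impossible for small $h$.

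For $\underline\varphi$, exchange the players and reverse the inequalities. The only additional point is that $\mathcal P_1$ must be able to follow $\tau$ safely for $j$ steps. He can for large $k$, since $x>0$ and we may take $hW<x$. ∎

*Proof of Proposition 13.* Lemmas 15 and 16 give $\overline\varphi\le\underline\varphi$. The reverse inequality holds by definition for $x>0$, and by continuity at $0$. The common profile is a solution with the stated properties. It is unique by Lemma 15. ∎

### 4.2 Shape of the solution

**Proposition 17.** *Every $\varphi_v$ is piecewise affine. Its breakpoints and coefficients are algebraic and computable.*

We first show that almost every tangent passes through a point of $\Pi$. We then eliminate these points one at a time, starting with the one that gives the steepest tangents.

Call $x>0$ *regular* if all $\varphi_v$ are differentiable at $x$, and any two that have the same value at $x$ also have the same derivative. Almost every $x$ is regular. Indeed, locally Lipschitz functions are differentiable almost everywhere, and a zero of $\varphi_v-\varphi_{v'}$ with nonzero derivative is isolated.

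**Lemma 18.** *Let $x$ be regular, let $\ell$ be the tangent to some $\varphi_v$ at $x$, and let $S=\{v':\varphi_{v'}(x)=\ell(x)\}$.*

1. *The set $S$ carries a $\mathcal P_2$-region whose cycles have their points on or below $\ell$, and whose exits satisfy $\varphi_{v'}(x)<\ell(x)$.*
2. *The set $S$ carries a $\mathcal P_1$-region whose cycles have their points on or above $\ell$, and whose exits satisfy $\varphi_{v'}(x)>\ell(x)$.*
3. *The line $\ell$ contains a point of $\Pi$.*

*Proof.* The equations $\varphi_v=\operatorname{opt}_{v'}\varphi_{v'}$ show that $S$ is a subgame, and give the inequalities for the exits. Both parts of Lemma 14 apply, so all values of $(S,w_\ell)$ are zero. Optimal memoryless strategies give the two regions. A simple cycle consistent with both strategies has its point on $\ell$. ∎

The abscissas of the points of $\Pi$ cut $(0,W)$ into finitely many open intervals. Fix one of them, $I$, and let $B=I\times\mathbb R$. For $U\subseteq B$, put $J_v(U)=\{x:(x,\varphi_v(x))\in U\}$.

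**Lemma 19.** *Let $U\subseteq B$ be open and convex, and let $\Pi'\subseteq\Pi$. Suppose that, for every $v$, the set $J_v(U)$ is an interval, possibly empty, and the tangent to $\varphi_v$ at each regular $x\in J_v(U)$ contains a point of $\Pi'$. Then every $\varphi_v$ is piecewise affine on $J_v(U)$.*

*Proof.* We use induction on $|\Pi'|$. If $\Pi'=\emptyset$, the open sets $J_v(U)$ contain no regular abscissa and are empty. Assume now that $\Pi'\neq\emptyset$.

*Leaves.* The *leaf* of $z\in B$ is the line of largest slope joining $z$ to a point of $\Pi'$. Denote its slope by $s(z)$. The function $s$ is locally Lipschitz on $B$.

A line through $z$ and a point of $\Pi'$ is the leaf of $z$ exactly when the points of $\Pi'$ left of $B$ are on or above it, and those right of $B$ are on or below it. This condition does not depend on the position of $z$ on the line. Hence the leaves partition $B$, and are ordered from bottom to top.

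Almost everywhere on $J_v(U)$, we have $\varphi_v'(x)\le s(x,\varphi_v(x))$. A leaf $\ell$ has slope $s(x,\ell(x))$. So on each compact subinterval there is a constant $K$ with $(\varphi_v-\ell)'\le K|\varphi_v-\ell|$ almost everywhere. By Grönwall's inequality, once $\varphi_v\le\ell$, this remains true to the right within $J_v(U)$. In other words:
$$\text{as $x$ increases in $J_v(U)$, the leaf of $(x,\varphi_v(x))$ never moves up.}\tag{4}$$

*Active leaves.* Call a leaf *active* if it is tangent to some $\varphi_v$ at a regular $x_0\in J_v(U)$. We claim that finitely many leaves are active. Only finitely many contain two points of $\Pi$, so consider an active leaf $\ell$ that contains exactly one, $Q=(x_Q,y_Q)$.

Suppose first that $Q$ lies left of $B$. Take the $\mathcal P_2$-region $S$ of Lemma 18 at $x_0$, and put $\psi=\max_{v\in S}\varphi_v$. Let $b=\sup\{x:(x,\ell(x))\in U\}$. We show that $\psi=\ell$ on $[x_0,b)$.

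Whenever some $\varphi_v$ meets $\ell$ at an abscissa in $[x_0,b)$, the meeting point is in $U$. By (4), $\varphi_v\ge\ell$ immediately to its left and $\varphi_v\le\ell$ immediately to its right. It follows that each of the relations $\varphi_v\le\ell$ and $\varphi_v<\ell$, once true, persists to the right within $[x_0,b)$. In particular, on this interval $\psi\le\ell$, and the functions of all exits are strictly below $\ell$.

If $\psi\neq\ell$ on $[x_0,b)$, there is thus $x_1\in[x_0,b)$ with $\psi=\ell$ on $[x_0,x_1]$ and $\psi<\ell$ on $(x_1,b)$. Put
$$\theta(x)=\frac{\psi(x)-y_Q}{x-x_Q}.$$
The left derivative of $\theta$ at $x_1$ is zero. When $x_1=x_0$, this follows from regularity.

For small $h>0$, choose $\varepsilon\in(0,h)$ with $\theta(x_1+h)+\varepsilon h<\theta(x_1)$. The function $\theta(x)+\varepsilon x$ is smaller than its value at $x_1$ both at $x_1+h$ and immediately left of $x_1$. It therefore has a local maximum at some $x_2\in(x_1-h,x_1+h)$. Near $x_2$,
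$$\psi(x)\le y_Q+(x-x_Q)\big(\theta(x_2)-\varepsilon(x-x_2)\big),$$
with equality at $x_2$. The tangent $\tilde\ell$ to this parabola at $x_2$ touches $\psi$ from above, and
$$\tilde\ell(x_Q)=y_Q+\varepsilon(x_2-x_Q)^2>y_Q.$$

As $h\to0$, the line $\tilde\ell$ tends to $\ell$. The points of cycles of the region, other than $Q$, are strictly below $\ell$. So for small $h$, the points of all its cycles are strictly below $\tilde\ell$, and its exits satisfy $\varphi_{v'}(x_2)<\tilde\ell(x_2)$. This contradicts the subsolution condition.

Hence $\psi=\ell$ on $[x_0,b)$. A function that falls below $\ell$ cannot return to it, so a single $\varphi_v$ equals $\ell$ throughout $[x_0,b)$. As $(b,\ell(b))\notin U$, the number $b$ is the right end of the interval $J_v(U)$. Thus $v$ determines $\ell$, and there are at most $n$ such leaves.

If $Q$ lies right of $B$, rotate the picture by a half-turn, which preserves slopes and (4). The same argument then applies with the $\mathcal P_1$-region of Lemma 18, the function $\min_{v\in S}\varphi_v$, and the supersolution condition. The latter is available because $I\subseteq(0,\infty)$. It shows that some $\varphi_v$ equals $\ell$ near the left end of $J_v(U)$. This gives at most $n$ further leaves and proves the claim.

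*Induction step.* Cut $U$ along the active leaves and the leaves containing two points of $\Pi$. This produces finitely many open convex pieces. By (4), the graph of each $\varphi_v$ meets each piece, and each cut within $U$, over an interval.

At every point of a piece, a unique point of $\Pi'$ gives the largest slope. By connectedness, it is the same point $Q$ throughout the piece. A tangent at a regular abscissa in this piece cannot contain $Q$, since it would be an active leaf. So the induction hypothesis applies to the piece with $\Pi'\setminus\{Q\}$. On the cuts, the functions are affine. ∎

*Proof of Proposition 17.* By Lemma 18, we can apply Lemma 19 with $U=B$ and $\Pi'=\Pi$, for each interval $I$. So $\varphi$ is piecewise affine.

A profile that is affine between consecutive abscissas $0=x_0<\dots<x_N=W$ is described by the finite tuple of the $x_i$ and the $f_v(x_i)$. There are finitely many regions and simple cycles. So, given $G$ and $N$, we can write a first-order formula over $(\mathbb R,+,\times,<)$, with rational coefficients, stating that the tuple describes a solution.

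Using Tarski's decision procedure and quantifier elimination (see [6]), find the least $N$ for which the formula is satisfiable. For this $N$, every interior $x_i$ is a breakpoint of the unique solution, so exactly one tuple satisfies the formula. By quantifier elimination, its coordinates are algebraic and can be computed. ∎

### 4.3 Case of a constant credit

We now show that a constant credit is asymptotically as good as any sublinear one.

**Proposition 20.** *For every vertex $v_0$ and every $c\ge nW$, we have $F_k(v_0,c)/k\to\varphi_{v_0}(0)$.*

Put $\alpha=\varphi_{v_0}(0)$ and $A=\{v:\varphi_v(0)\ge\alpha\}$. This is a subgame that $\mathcal P_2$ cannot leave. By Proposition 17, some integer $\bar p\ge0$ bounds all slopes of $\varphi$. Let $G'$ be the restriction of $G$ to $A$, with the same energies and with payoffs
$$w_2'=w_2+\bar p\,w_1.$$
In $G'$, stored energy is rewarded immediately at price $\bar p$.

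**Lemma 21.** *There is a rational $r\ge\alpha$ such that $\mathcal P_1$ wins $\mathsf{Energy}(c)\cap\mathsf{MP}(\ge r)$ from $v_0$ in $G'$, for some $c$.*

*Proof.* Let $\tau$ be a memoryless strategy of $\mathcal P_2$ in $G'$, and let $D$ be a bottom strongly connected component of $G'(\tau)$. It is a $\mathcal P_2$-region of $G$ whose exits lie outside $A$. We claim that some convex combination of the vectors
$$\big(w_1(C),\ w_2'(C)-\alpha|C|\big),$$
over the cycles $C$ of the region, is nonnegative in both coordinates.

Otherwise, separation from the nonnegative quadrant gives $\lambda_1,\lambda_2\ge0$ such that $\lambda_1w_1(C)+\lambda_2(w_2'(C)-\alpha|C|)<0$ for all these cycles. These finitely many inequalities are strict, so we may assume $\lambda_2>0$. Put $\psi=\max_{v\in D}\varphi_v$ and
$$\ell(x)=\psi(0)+(\bar p+\lambda_1/\lambda_2)x.$$
This line touches $\psi$ from above at $0$. Since $\psi(0)\ge\alpha$, all cycles of the region have $w_\ell<0$, and all exits have $\varphi_{v'}(0)<\ell(0)$. This contradicts the subsolution condition and proves the claim.

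Now maximize $\sum_Ct_Cw_2'(C)$ subject to $t_C\ge0$, $\sum_Ct_C|C|=1$ and $\sum_Ct_Cw_1(C)\ge0$. By the claim, the optimum is at least $\alpha$. It is rational and attained at a rational point, which gives a multiset of cycles after clearing denominators. Let $r$ be the least of these optima over all $\tau$ and $D$. In each $G'(\tau)$, some bottom component is reachable from $v_0$, so Theorem 2 applies. ∎

*Proof of Proposition 20.* Proposition 13 gives the upper bound. For the lower bound, we may assume $c=nW$. Fix $\varepsilon\in(0,1)$ and apply Lemma 3 to $G'$. We obtain a strategy that wins $\mathsf{Energy}(nW)$, stays in $A$, and ensures $w_2'(\pi)\ge(\alpha-\varepsilon)|\pi|-K$.

Given a large horizon $k$, let $\mathcal P_1$ follow it until the first step $j$ at which the energy is at least $\varepsilon k$ or $j\ge(1-\varepsilon)k$. The configuration $(v,e)$ then has $v\in A$ and $e\le\varepsilon k+W$. The payoff collected in $G$ is thus at least
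$$(\alpha-\varepsilon)j-K-\bar p(\varepsilon k+W).$$

He plays optimally for the remaining $t=k-j$ steps. If $t\le\varepsilon k$, he collects at least $-Wt\ge\alpha t-2W\varepsilon k$. Otherwise $e\ge\varepsilon k\geq\varepsilon t$, and for large $k$ Proposition 13 gives
$$F_t(v,e)\ge F_t(v,\lceil\varepsilon t\rceil)\ge(\varphi_v(\varepsilon)-\varepsilon)t\ge(\alpha-\varepsilon)t .$$
Hence $\liminf_k F_k(v_0,c)/k\ge\alpha-(1+\bar p+2W)\varepsilon$. Let $\varepsilon\to0$. ∎

### 4.4 Games with a prescribed algebraic value

**Proposition 22.** *For every real algebraic number $\alpha$, there are a game structure with rational weights and a vertex $v$ such that $\varphi_v(0)=\alpha$.*

The preceding results apply to rational weights by scaling. We use three kinds of vertices.

- $\operatorname{sink}(y)$ has only a self-loop, of weight $(0,y)$. Its function is the constant $y$.
- $\min(v',v'')$ belongs to $\mathcal P_2$ and has successors $v'$ and $v''$. Its function is $\min(\varphi_{v'},\varphi_{v''})$.
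- $\operatorname{loop}(P,v')$, for a point $P=(x_P,y_P)$, belongs to $\mathcal P_1$. It has a self-loop of weight $(-x_P,y_P)$ and an edge to $v'$.

All edges other than self-loops have weight $(0,-3)$, and all sinks have $y\ge-3$.

A line $\ell$ *supports* $v$ at $x\ge0$ if $\varphi_v\le\ell$ on $[0,\infty)$ and $\varphi_v(x)=\ell(x)$. We repeatedly use the following immediate *corner rule*. Suppose that two lines support $v'$ and $v''$ at $x$, and meet at that abscissa. Then every line through their meeting point whose slope lies between theirs supports $\min(v',v'')$ at $x$.

**Lemma 23.** *Let $v=\operatorname{loop}(P,v')$.*

1. *If $z$ is on the graph of $\varphi_v$, the part of the segment $[P,z]$ with nonnegative abscissa lies on or below this graph.*
2. *If $\varphi_{v'}\le\ell$ and $P$ is on or below $\ell$, then $\varphi_v\le\ell$.*
3. *If $\ell$ contains $P$ and supports $v'$ at $x_0$, it supports $v$ at every $x\ge0$ between $x_P$ and $x_0$.*

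*Proof.* (1) Let $z=(x_0,\varphi_v(x_0))$ and $x=\theta x_P+(1-\theta)x_0$, with $0<\theta<1$. By continuity, we may assume $x,x_0>0$. With credit $\lfloor xk\rfloor$ and a large horizon $k$, player $\mathcal P_1$ can safely take the self-loop $\lfloor\theta k\rfloor$ times. The ratio of energy to remaining time then tends to $x_0$. Hence $\varphi_v(x)\ge\theta y_P+(1-\theta)\varphi_v(x_0)$.

(2) The slope of $\ell$ is nonnegative, so $\varphi_v-\ell$ attains a maximum $\Delta$. If $\Delta>0$, the line $\ell+\Delta$ and the $\mathcal P_2$-region $\{v\}$ violate the subsolution condition.

(3) Combine (1), (2) and $\varphi_v\ge\varphi_{v'}$. ∎

Thus $\mathcal P_2$ can intersect two lines, and $\mathcal P_1$ can join the intersection to a fixed rational point. The next lemma feeds the result of such a construction back to its start.

**Lemma 24.** *Let $P$ be a point of the line $2(x-1)$ with negative abscissa. Suppose that a game made of the above vertices contains*
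$$\mathsf g=\operatorname{loop}((1,0),\operatorname{sink}(-3)),\qquad \mathsf a=\operatorname{loop}(P,\min(\mathsf g,\mathsf z)),\qquad \mathsf h=\operatorname{loop}((1,0),\mathsf a),$$
*where $\mathsf z$ is any vertex. Then $\beta=-\varphi_{\mathsf a}(0)$ lies in $[2,3]$, and*
$$\varphi_{\mathsf g}(x)=3\min(x-1,0),\qquad\varphi_{\mathsf h}(x)=\beta\min(x-1,0).$$

*Proof.* By Lemma 23, the line $3(x-1)$ supports $\mathsf g$ on $[0,1]$, and $\varphi_{\mathsf g}\le0$. Monotonicity gives the formula for $\varphi_{\mathsf g}$.

Both $\varphi_{\mathsf g}$ and $P$ lie on or below the lines $0$ and $2(x-1)$. By Lemma 23(2), so does $\varphi_{\mathsf a}$, and hence $\beta\ge2$. By taking self-loops only at sinks, $\mathcal P_1$ earns at least $-3$ per step without using energy. Hence $\beta\le3$.

By Lemma 23(1), $\varphi_{\mathsf a}$ lies on or below the line through $P$ and $(0,-\beta)$, whose slope is at most $2$. So $\beta(x-1)$ supports $\mathsf a$ at $0$. The formula for $\varphi_{\mathsf h}$ follows as for $\varphi_{\mathsf g}$. ∎

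**Example 25.** Subtract $4$ from all payoffs in Example 6. We obtain the game of Lemma 24 with $P=(-1,-4)$ and
$$\mathsf z=\mathsf c=\operatorname{loop}\big((1,-1),\min(\operatorname{sink}(-2),\mathsf h)\big).$$
By the corner rule and Lemma 23(3), the line $-1+\frac\beta2(x-1)$ supports $\mathsf c$ on $[1-2/\beta,1]$. It meets $3(x-1)$ at the abscissa $1-2/(6-\beta)$, which lies in this interval.

The line joining this corner to $P$ has slope $(9-2\beta)/(5-\beta)$. This lies in $[3/2,5/3]$, hence between $\beta/2$ and $3$. So the line supports $\mathsf a$ at $0$, and
$$-\beta=-4+\frac{9-2\beta}{5-\beta}.$$
Thus $\beta^2-7\beta+11=0$, and $\beta=(7-\sqrt5)/2$. By Proposition 20, the limit value in Example 6 is $4-\beta=(1+\sqrt5)/2$.

To reach all algebraic numbers, we put their equations in a form with positive coefficients.

**Lemma 26.** *Let $\alpha$ be a real algebraic number of degree $d$, and let $R=10d$. There are rationals $r$ and $s>0$, and positive rationals $b_0,b_2,\dots,b_{d+1}$ with sum less than $1/8$, such that $\alpha=r+s/(R+u)$, where $u$ is the unique solution in $[0,1/4]$ of*
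$$u=b_0+b_2u^2+\dots+b_{d+1}u^{d+1}.\tag{5}$$

*Proof.* Let $\alpha_2,\dots,\alpha_d$ be the other complex conjugates of $\alpha$. For a rational $r<\alpha$, choose a rational $s>0$ such that $u=s/(\alpha-r)-R$ lies in $(0,\alpha-r)$. The other conjugates of $u$ are $u_i=s/(\alpha_i-r)-R$. So the polynomial
$$(X-u)(X-10)\prod_{i=2}^d(X-u_i)$$
has rational coefficients.

As $r\uparrow\alpha$, we have $u\to0$, $s\to0$ and $u_i\to-R$. The constant coefficient is eventually positive, and the polynomial tends to a positive multiple of
$$X\Big(\frac X{10}-1\Big)\Big(1+\frac XR\Big)^{d-1}=-X+\sum_{j=1}^dR^{-j}\Big[d\binom{d-1}{j-1}-\binom{d-1}{j}\Big]X^{j+1}.$$
The coefficients in the sum are positive. Setting $X=1$ shows that they add up to at most $1/10$.

Take $r$ close enough to $\alpha$, and normalize the coefficient of $X$ to $-1$. This gives (5) with $u\in(0,1/4)$ and the required bound. The right side of (5) minus its left side is convex on $[0,1/4]$, positive at $0$ and negative at $1/4$. So the solution is unique. ∎

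*Proof of Proposition 22.* For $y,c>2$, define a line and a point by
$$L_{y,c}(x)=\frac{2\,(y(x-1)-1)}{y+c-2},\qquad P_c=\Big(1-\frac1{c-2},\,-\frac2{c-2}\Big),$$
and let $Q=(2,1)$. For $t\in[0,1/4]$ and $z>2$, put
$$\beta(t)=\frac{2-2t}{1-2t},\qquad X_t(z)=1-\frac{1-2t}{z-2+2t}.$$
The function $\beta(t)$ increases from $2$ to $3$. The number $X_t(z)$ increases with $t$, lies in $[0,1)$ if $z\ge3$, and vanishes exactly when $z=3-4t$. Substitution gives the following facts.

- (L1) The line $L_{y,c}$ vanishes at $1+1/y$. Its slope is positive and decreases with $c$.
- (L2) The point $P_c$ lies on $L_{y,c}$ and on $2(x-1)$. The point $Q$ lies on $L_{y,y}$.
- (L3) The lines $L_{y,c}$ and $\beta(t)(x-1)$ meet exactly at the abscissa $X_t(ty+(1-t)c)$.

*The game.* Take the data of Lemma 26. Put $\delta=8b_0\in(0,1)$ and $c^*=3-\delta$. Define $c_0<\dots<c_d$ by
$$c_d=4-\delta,\qquad c_{d-j+1}-c_{d-j}=2b_{j+1}\quad(1\le j\le d).$$
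The bound on the sum of the $b_j$ gives $c_0>3$. Use the vertices $\mathsf a,\mathsf g,\mathsf h$ of Lemma 24 with $P=P_{c^*}$, whose abscissa is negative, and with $\mathsf z=\mathsf r_d$, where
$$\mathsf r_0=\operatorname{loop}\big(Q,\operatorname{sink}(L_{c_0,c_0}(0))\big),$$
$$\mathsf l_i=\operatorname{loop}\big(P_{c_i},\min(\mathsf h,\mathsf r_{i-1})\big),\qquad \mathsf r_i=\operatorname{loop}\big(Q,\min(\mathsf h,\mathsf l_i)\big)\qquad(1\le i\le d).$$
The new sink has payoff at least $-2$, so Lemma 24 applies. It gives $-\varphi_{\mathsf a}(0)=\beta(t)$ for some $t\in[0,1/4]$. We show that $t=u$.

*Evaluating the polynomial.* Define $y_0=c_0$ and $y_i=ty_{i-1}+(1-t)c_i$. Then $3<y_{i-1}\le y_i\le c_i$. Unfolding $c_i-y_i=t(c_i-c_{i-1})+t(c_{i-1}-y_{i-1})$ gives
$$y_d=4-\delta-2\sum_{j=1}^db_{j+1}t^j.\tag{6}$$
We claim that $L_{y_i,y_i}$ supports $\mathsf r_i$ on $[X_t(y_i),2]$. For $i=0$, Lemma 23(3) gives this on all of $[0,2]$.

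Assume the claim for $i-1$. At $1+1/y_{i-1}$, the lines $0$ and $L_{y_{i-1},y_{i-1}}$ meet and support $\mathsf h$ and $\mathsf r_{i-1}$. By (L1), the line $L_{y_{i-1},c_i}$ passes through this corner with an intermediate slope. By the corner rule and Lemma 23(3), it supports $\mathsf l_i$ from the abscissa of $P_{c_i}$ to $1+1/y_{i-1}$.

The left end of this segment is on or above $\beta(t)(x-1)$, and its right end is below. By (L3), the segment therefore meets that line at the abscissa $X_t(y_i)$, where that line supports $\mathsf h$. Again by (L3), the line $L_{y_i,y_i}$ passes through this second corner. The corner has negative ordinate, and the three lines through it vanish at
$$1+1/y_{i-1}\ \ge\ 1+1/y_i\ >\ 1.$$
So $L_{y_i,y_i}$ has an intermediate slope. The corner rule and Lemma 23(3) prove the claim for $i$.

*Closing the loop.* The lines $L_{y_d,y_d}$ and $3(x-1)$ meet at $X_{1/4}(y_d)\in[X_t(y_d),1)$, where they support $\mathsf r_d$ and $\mathsf g$. Put $y^*=4y_d-3c^*>y_d$. By (L3), the line $L_{y^*,c^*}$ passes through this corner. Comparing zeros as above shows that its slope is intermediate. It contains $P_{c^*}$, so it supports $\mathsf a$ at $0$.

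Thus $L_{y^*,c^*}(0)=-\beta(t)$, which means that this line meets $\beta(t)(x-1)$ at abscissa $0$. By (L3),
$$ty^*+(1-t)c^*=3-4t,\qquad\text{that is,}\qquad\delta=4t\,(y_d-2+\delta).$$
Substituting (6) and dividing by $8$ shows that $t$ satisfies (5). Hence $t=u$.

*Reading off $\alpha$.* Add the vertex
$$v=\operatorname{loop}\big(P',\min(\mathsf h,\operatorname{sink}(-2))\big),\qquad P'=\Big(-\frac R{R+1},\,-2-\frac1{R+1}\Big).$$
The lines $\beta(u)(x-1)$ and $-2$ meet at the abscissa $u/(1-u)$. The line joining this corner to $P'$ has slope in $(0,1/R]$, so it supports $v$ at $0$. Evaluating it there gives
$$\varphi_v(0)=-3+\frac R{R+u}.$$
Finally, replace every payoff $w_2$ by $r+\frac sR(w_2+3)$. This increasing affine map acts in the same way on all average payoffs. So the new value is $r+s/(R+u)=\alpha$. ∎

### 4.5 Proof of Theorem 11

Statement (2) follows from Propositions 13, 17 and 20, as does statement (1) for $c\ge nW$. Statement (3) follows from Propositions 20 and 22 with Remark 4.

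It remains to treat safe configurations with $c<nW$. Form a finite mean-payoff game $H$ on the safe configurations $(v,e)$ with $e<(n+1)W$. Those with $e<nW$ keep their owners, safe moves and payoffs. The others become absorbing, with a self-loop of payoff $\varphi_v(0)$.

Let $H_k$ be the optimal total payoff over $k$ steps in $H$. Let $\Delta_k$ be the maximum of $|F_t(v,e)-t\varphi_v(0)|$ over all $t\le k$ and all absorbing configurations. Proposition 20 gives $\Delta_k=o(k)$. Induction on $k$, using (1), gives $|F_k-H_k|\le\Delta_k$ at every vertex of $H$.

By Theorem 1, $F_k(v,c)/k$ therefore converges to the mean-payoff value of $(v,c)$ in $H$. This value is the mean weight of a simple cycle, so it is rational or equal to some $\varphi_{v'}(0)$. It can be computed by enumerating the memoryless strategies of $H$ and comparing algebraic numbers. ∎
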